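\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{On the Global Convergence of Single-Timescale Natural Policy Gradient Methods for Nested Risk Measures and Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested coherent risk measure turns reinforcement learning into a zero-sum game between the agent and an adversary who reweights the transitions. The simplest way to train both is to evaluate the current pair of policies and let each player take a gradient step of the same size. Existing global guarantees typically require an inner solver, one player much faster than the other, or a slowly updated critic. We show that none of these is needed. In turn-based stochastic games, which cover nested coherent risk measures, simultaneous natural policy gradient (NPG) converges in the last iterate at rate $O(1/t)$ with a constant step size, and linearly under a geometric schedule. With simultaneous moves, a three-state example shows that NPG and its extragradient version can fail for every constant step size when the entropy weight is fixed and small. Decreasing the weight restores global convergence in every finite discounted zero-sum stochastic game, and an extragradient variant reaches an $\epsilon$-Nash equilibrium in $\widetilde O((1-\gamma)^{-4}\epsilon^{-1})$ iterations. The bounds involve neither the number of states nor a distribution mismatch coefficient.
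\end{abstract}

\noindent{\bf Keywords:} Reinforcement Learning, Nested Risk Measures, Stochastic Games, Natural Policy Gradient, Global Convergence

\section{Introduction}

A policy with low expected cost can still incur rare and very large losses, and dynamic risk measures are a standard way to guard against them in a Markov decision process (MDP). Natural policy gradient (NPG) \cite{kakade} converges globally in risk-neutral MDPs at a dimension-free rate \cite{agarwal,cen22}. Yu and Ying \cite{yuying} asked whether risk aversion preserves this guarantee. They proved that it does for expected conditional risk measures (ECRMs), which become expectations once states and actions are augmented. Nested risk measures \cite{rus,tamar} assess the whole cost-to-go at every step. They lead to a game between the agent and an adversary \cite{osogami}, so the monotone improvement used in the single-agent analysis is lost.

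Earlier work deals with the adversary in three ways. The first is an inner solver, for the robust value function or for a best response \cite{lilanzhao,wanghopetrik,zhao,alacaoglu}. The second is to treat the players differently. Daskalakis, Foster and Golowich \cite{dfg} make one player much faster than the other, Zeng, Doan and Romberg \cite{zeng} obtain $O(\epsilon^{-3})$ iterations in this way, and the single-loop smoothed method of Lin et al.\ \cite{lin} takes $O(\epsilon^{-4})$. These three bounds depend on the number of states and on how well states are covered. The third is to replace the value of the current policies by a separate estimate, updated by value iteration \cite{cenweichi} or on a slow timescale \cite{wei,cen23}. The single-loop method of Cen et al.\ \cite{cen23} is of this kind and needs $\widetilde O(|\mathcal S|(1-\gamma)^{-5}\epsilon^{-1})$ iterations.

We call a method \emph{single-timescale} if both players use the same update with the same parameters, and their only feedback is the $Q$-functions of the policies being played. Whether policy gradient methods can converge in this regime was raised in \cite{dfg}. To our knowledge it has remained open for general zero-sum stochastic games. The obvious candidate, simultaneous policy iteration \cite{pai}, can cycle even in turn-based games \cite{vdw,condon}.

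We make three contributions. First, in turn-based games, and hence for nested coherent risk measures, ordinary NPG run by both players converges in the last iterate using only risk-neutral policy evaluation (Theorem~\ref{thm:turn}). The argument extends to smooth restricted policy classes (Theorem~\ref{thm:class}), the direction proposed at the end of \cite{yuying}. Second, a single simultaneous-move state destroys this property, and neither a small fixed entropy weight nor an extragradient step repairs it (Theorem~\ref{thm:counter}). Third, a decreasing entropy weight does repair it in every zero-sum stochastic game (Theorem~\ref{thm:anneal}), and a single-timescale variant needs only $\widetilde O((1-\gamma)^{-4}\epsilon^{-1})$ iterations (Theorem~\ref{thm:fast}).

\section{Preliminaries}

A zero-sum stochastic game has a finite state space $\mathcal S$, finite action sets $\mathcal A_s$ and $\mathcal B_s$, costs $C(s,a,b)\in[0,1]$, transitions $P(\cdot|s,a,b)$ and a discount factor $\gamma\in(0,1)$. The agent minimizes with a stationary policy $x$, and the adversary maximizes with a stationary policy $y$. Write $z=(x,y)$, and let $V^z(s)$ be the expected discounted cost from $s$. For $W\in\mathbb R^{\mathcal S}$, let $Q_s[W]$ be the matrix with entries $C(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)W(s')$. We measure progress by
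\[
\Gap(z):=\max_s\Big\{\max_{y'}V^{(x,y')}(s)-\min_{x'}V^{(x',y)}(s)\Big\}.
\]

\paragraph{Notation.} We set $H:=1/(1-\gamma)$ and $\osc X:=\max X-\min X$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $P^z$ is the transition matrix under $z$. For a distribution $q$, the Gibbs variational formula gives
\begin{equation}\label{eq:gibbs}
\max_p\{\ip{p-q}{X}-\KL(p\|q)\}=\log\E_q e^{X-\E_qX}.
\end{equation}
This is at most $(\osc X)^2/8$ by Hoeffding's lemma. It is at most $\mathrm{Var}_qX$ if $X-\E_qX\le1$, because $e^u\le1+u+u^2$ for $u\le1$. Also, since $u^2e^u<1$ for $u<0$,
\begin{equation}\label{eq:logsq}
p\le e^Lq\quad\Longrightarrow\quad \E_p\log^2(p/q)\le L^2+1 .
\end{equation}

\begin{lemma}[Optimality Certificate]\label{lem:cert}
Suppose that $x_s^{\mathsf T}Q_s[W]y'_s\le W(s)+\varepsilon$ and $x_s'^{\mathsf T}Q_s[W]y_s\ge W(s)-\varepsilon$ for all $s$ and all feasible $x',y'$. Then $\Gap(z)\le2H\varepsilon$ and $\|V^z-W\|_\infty\le H\varepsilon$.
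\end{lemma}
\begin{proof}
Every pair $z$ satisfies
\begin{equation}\label{eq:pdl}
V^z-W=(I-\gamma P^z)^{-1}\big(x_s^{\mathsf T}Q_s[W]y_s-W(s)\big)_{s\in\mathcal S}.
\end{equation}
The inverse is nonnegative with row sums $H$. Hence $V^{(x,y')}\le W+H\varepsilon$ and $V^{(x',y)}\ge W-H\varepsilon$.
\end{proof}

\subsection{Turn-Based Games and Nested Risk Measures}\label{sec:risk}

In a \emph{turn-based} game only one player has a choice at each state. Put $\sigma_s=-1$ at the agent's states and $\sigma_s=1$ at the adversary's. We write $\pi_s$ for the mixed action of the player who moves, and $Q^\pi_s:=Q_s[V^\pi]$, which is now a vector. We allow a constraint $\pi_s\in\mathcal X_s$ with $\mathcal X_s$ compact and convex, and deviations in $\Gap$ obey the same constraint. Fix a reference $\pi^{(0)}_s\in\mathcal X_s$ with full support and a number $L\ge1$ such that
\[
p\le e^L\pi^{(0)}_s\qquad\text{for all }s\text{ and }p\in\mathcal X_s .
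\]
With a uniform reference, any $L\ge1$ bounding the logarithm of the number of actions will do.

Now consider an MDP with one-step coherent risk measures $\varrho_{s,a}(V)=\max_{\xi\in\mathcal U(s,a)}\ip{\xi}{V}$. The envelope $\mathcal U(s,a)$ is a compact convex set of distributions on the support of $P(\cdot|s,a)$, and we assume that it contains $P(\cdot|s,a)$. The nested risk of a policy $x$ is the unique solution of
\[
J^x(s)=\sum_ax(a|s)\big[C(s,a)+\gamma\varrho_{s,a}(J^x)\big].
\]
The risk is conditional on the action, as in \cite{rus}. If it also covers the randomization of the action, the objective is different and can have suboptimal stationary points \cite{huang}.

This problem is a turn-based game with discount factor $\sqrt\gamma$, whose horizon is at most $2/(1-\gamma)$. At $s$ the agent chooses $a$, pays $C(s,a)$ and moves to a new state $(s,a)$. There the adversary draws the next state from some $\xi\in\mathcal U(s,a)$ at no cost, with reference $P(\cdot|s,a)$. The adversary's Bellman equation gives $J^x=\max_yV^{(x,y)}$ on the original states, so
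\[
J^x(s)-\min_{x'}J^{x'}(s)\le\Gap(x,y).
\]
For the measure $(1-\lambda)\E+\lambda\,\mathrm{CVaR}_\alpha$ used in \cite{yuying}, the envelope is $1-\lambda\le\xi/P\le1-\lambda+\lambda/\alpha$, and one can take $L=\max\{1,\log|\mathcal A|,\log(1/\alpha)\}$. The augmented MDP of an ECRM is, after scaling costs, the special case without adversary states.

\subsection{Simultaneous Moves and Entropy Regularization}\label{sec:soft}

If the adversary chooses among transition models without seeing the action, as under state-wise ambiguity \cite{wkr}, the players move simultaneously. In this setting mixed actions are unconstrained, and $L\ge1$ is an upper bound on $\log(|\mathcal A_s||\mathcal B_s|)$.

Let $\psi(p)$ be the KL divergence of $p$ from the uniform distribution. The soft value $V^z_\tau$ is the value of $z$ when $\tau\psi(x_s)-\tau\psi(y_s)$ is added to the cost at $s$. Identity \eqref{eq:pdl} holds for $V_\tau^z$ with this term added inside the bracket. Moreover,
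\begin{equation}\label{eq:M}
\|Q_s[V_\tau^z]\|_\infty\le M_\tau:=H(1+\tau L),\qquad \|V^z_\tau-V^z_{\tau'}\|_\infty\le HL|\tau-\tau'|.
\end{equation}

We usually work at one state and drop the index $s$. Each vector then has two blocks, one per player. Inner products, $\psi$ and $\KL$ are summed over blocks, and normalization is done within blocks. Define
\[
F_Q(z):=(Qy,\,-Q^{\mathsf T}x),\qquad g_\tau(z):=F_{Q[V_\tau^z]}(z),\qquad S_\tau(g)\propto e^{-g/\tau}.
\]
Up to additive constants, the blocks of $g_\tau(z)$ are the players' on-policy soft $Q$-functions. Note that $\ip{F_Q(u)}{u}=0$ for every $u$. We use the norm $\|z\|^2=\|x\|_1^2+\|y\|_1^2$ and its dual $\|\cdot\|_*$. Pinsker's inequality and the smoothness of log-sum-exp give
\begin{equation}\label{eq:facts}
\tfrac12\|z-w\|^2\le\KL(z\|w),\qquad \KL\big(S_\tau(g')\|S_\tau(g)\big)\le\frac{\|g'-g\|_*^2}{2\tau^2}.
\end{equation}
Also $\|F_Q(u)\|_*\le\|Q\|_\infty\|u\|$. Finally, the regularized duality gap of the matrix game $Q$ is
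\begin{equation}\label{eq:G}
G(z;Q,\tau):=\max_w\{\ip{F_Q(z)}{z-w}+\tau\psi(z)-\tau\psi(w)\}=\tau\KL\big(z\|S_\tau(F_Q(z))\big).
\end{equation}

\begin{lemma}\label{lem:softcert}
If $G(z;Q[V^z_\tau],\tau)\le\tau$ at every state, then $\Gap(z)\le4HL\tau$.
\end{lemma}
\begin{proof}
We have $V^z_\tau(s)=x^{\mathsf T}Qy+\tau\psi(x)-\tau\psi(y)$. Taking $w=(x,y')$ in \eqref{eq:G} gives $x^{\mathsf T}Qy'\le V^z_\tau(s)+\tau+\tau L$, and $w=(x',y)$ gives the symmetric bound. Apply Lemma~\ref{lem:cert} with $\varepsilon=2L\tau$.
\end{proof}

\section{Global Convergence of Risk-Averse NPG Algorithms}\label{sec:turn}

This section treats turn-based games. Proofs not given here are in Appendix~\ref{app:turn}.

\subsection{NPG with Exact or Inexact Policy Evaluation}

At iteration $t\ge0$ the players receive $\widetilde Q^{(t)}$ with $\|\widetilde Q^{(t)}-Q^{\pi^{(t)}}\|_\infty\le\delta$. This is a risk-neutral evaluation of one Markov chain. They set
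\begin{equation}\label{eq:turn}
\begin{gathered}
\bar Q^{(t+1)}=(1-h_t)\bar Q^{(t)}+h_t\widetilde Q^{(t)},\qquad \pi_s^{(t+1)}=\argmax_{p\in\mathcal X_s}f_{t+1}(p),\\
\text{where}\quad f_t(p):=\sigma_s\ip{\bar Q_s^{(t)}}{p}-\tau_tK(p),\qquad K(p):=\KL(p\|\pi_s^{(0)}).
\end{gathered}
\end{equation}
Here $h_0=1$, $h_t\in(0,1]$, and $\tau_t>0$ is nonincreasing. The vector $\bar Q^{(t)}$ only stores the logits of the policy. For example, without constraints the choice $h_t=1/(t+1)$, $\tau_t=1/(\beta t)$ is exactly softmax NPG,
\[
\pi_s^{(t+1)}\propto\pi_s^{(t)}\exp\big(\sigma_s\beta\widetilde Q_s^{(t)}\big).
\]

\begin{theorem}[Convergence of Simultaneous NPG]\label{thm:turn}
In every turn-based game, update \eqref{eq:turn} has the following guarantees.
\begin{itemize}
\item[(i)] If $h_t=1/(t+1)$ and $\tau_t=1/(\beta t)$ with $0<\beta\le1/(6H^2)$, then
\[
\Gap(\pi^{(t)})\le\frac{4HL}{\beta t}+6H\delta\qquad\text{for all }t\ge1 .
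\]
\item[(ii)] If $h_t=h:=1/(72H^2L)$ and $\tau_t=H(1-h/2)^{t-1}$ for $t\ge1$, then
\[
\Gap(\pi^{(t)})\le8H^2L(1-h/2)^{t-1}\qquad\text{whenever }\delta\le L\tau_t/2 .
\]
\end{itemize}
\end{theorem}

Thus an $\epsilon$-optimal policy for a nested risk measure is found in $O(H^2L\log(HL/\epsilon))$ iterations, and evaluation accuracy of order $(1-\gamma)\epsilon$ suffices.

\begin{remark}[The adversary's step]
For mean-CVaR, the maximizer in \eqref{eq:turn} is $P(s'|s,a)$ times $\exp((\bar Q(s')-\eta)/\tau)$ clipped to $[1-\lambda,\,1-\lambda+\lambda/\alpha]$, where $\eta$ normalizes the distribution. This step uses the nominal kernel. It needs no grid for $\eta$ and no risk-averse Bellman equation.
\end{remark}

For one agent, it is known that NPG is a smoothed greedy step for an average of past $Q$-functions \cite{vieillard,nanda}, and Tsitsiklis \cite{tsitsiklis} analyzed the Bellman residual of a similar average. We follow the residual from both sides, which removes the need for monotone improvement. Let $W^{(t+1)}=(1-h_t)W^{(t)}+h_tV^{\pi^{(t)}}$, and at each state define
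\[
\Psi_t:=f_t(\pi_s^{(t)})-\sigma_sW^{(t)}(s),\qquad e_t:=\frac{f_{t+1}(\pi_s^{(t+1)})-f_{t+1}(\pi_s^{(t)})}{\tau_{t+1}}\ge0 .
\]
Evaluation is on-policy, so $\zeta_t:=\sigma_s(\ip{\widetilde Q_s^{(t)}}{\pi_s^{(t)}}-V^{\pi^{(t)}}(s))$ satisfies $|\zeta_t|\le\delta$. Expanding $f_{t+1}(\pi_s^{(t)})$ gives $\Psi_1=\zeta_0+\tau_1e_0$ and
\begin{equation}\label{eq:res}
\Psi_{t+1}=(1-h_t)\Psi_t-\big(\tau_{t+1}-(1-h_t)\tau_t\big)K(\pi_s^{(t)})+h_t\zeta_t+\tau_{t+1}e_t .
\end{equation}
The sign $\sigma_s$ plays no role in this recursion. The next lemma shows that a small residual makes $e_t$ small in turn.

\begin{lemma}\label{lem:self}
Let $t\ge1$ and $\varepsilon\ge\max\{\|\Psi_t\|_\infty+L\tau_t+\delta,\ 2\delta\}$. Then $\Gap(\pi^{(t)})\le2H\varepsilon$. If $a:=\tau_t/\tau_{t+1}-1$ and $b:=h_tH\varepsilon/\tau_{t+1}$ satisfy $aL+2b\le1$, then $e_t\le4a^2L^2+2b^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:turn}]
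(i) Since $\Gap\le H$, we may assume $\delta\le1/6$. Here $\tau_{t+1}=(1-h_t)\tau_t$, so \eqref{eq:res} gives $\Psi_t=\tau_t\sum_{k<t}(e_k+\beta\zeta_k)$. We prove by induction that, at every state,
\begin{equation}\label{eq:ind}
\sum_{k<t}e_k\le L+\beta\delta t .
\end{equation}
This permits $\varepsilon=2L/(\beta t)+3\delta$ in Lemma~\ref{lem:self}, which yields the assertion.

Let $t_0=\lceil9L/\beta\rceil$. We have $f_{k+1}/\tau_{k+1}=f_k/\tau_k+\sigma_s\beta\ip{\widetilde Q_s^{(k)}}{\cdot}$, with $f_0/\tau_0$ read as $-K$. By first-order optimality, $f_k/\tau_k$ at $p$ is below its maximum by at least $\KL(p\|\pi_s^{(k)})$. Hence \eqref{eq:gibbs} gives $e_k\le\beta^2(H+2\delta)^2/8\le\beta^2H^2/4$. As $t_0+1\le10L/\beta$, the indices $k\le t_0$ contribute at most $2.5\beta H^2L$.

For $k>t_0$, apply Lemma~\ref{lem:self} using \eqref{eq:ind} at $k$. Then $a=1/k$ and $b=2HL/k+3\beta H\delta$, so $aL+2b\le\frac1{54}+\frac4{54}+\frac16<1$. Therefore
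\[
e_k\le\frac{20H^2L^2}{k^2}+36\beta^2H^2\delta^2\le\frac{20H^2L^2}{k^2}+\beta\delta .
\]
Altogether $\sum_{k<t}e_k\le(2.5+20/9)\beta H^2L+\beta\delta t$, which proves \eqref{eq:ind}.

(ii) We show that $\|\Psi_t\|_\infty\le2L\tau_t$ as long as $\delta\le L\tau_t/2$. Initially $|\Psi_1|\le H+\delta\le2L\tau_1$. Given the bound at $t$, take $\varepsilon=4L\tau_t$ in Lemma~\ref{lem:self}. This gives $\Gap(\pi^{(t)})\le8HL\tau_t$. Also $a\le0.51h$ and $b\le4.1hHL$, so $e_t\le36h^2H^2L^2=hL/2$. The term containing $K$ in \eqref{eq:res} lies in $[-hL\tau_t/2,0]$, and the last term lies in $[0,hL\tau_t/2]$. Hence
\[
|\Psi_{t+1}|\le2L\tau_t(1-h)+h\delta+hL\tau_t/2\le2L\tau_{t+1}.\qedhere
\]
\end{proof}

\subsection{Restricted Policy Classes}

Let $\pi_\theta$ be a feasible policy class in which $\log\pi_\theta(a|s)$ has a $\Lambda$-Lipschitz gradient, with $\pi_{\theta_0}=\pi^{(0)}$. Log-linear policies with bounded features are an example. Consider updates $\theta_{k+1}=\theta_k+\beta w_k$ with $\|w_k\|_2\le R$. NPG chooses $w_k$ by least squares so as to reduce the compatible approximation error
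\[
\mathrm{err}_k(s,a):=\sigma_s\big(Q^{\pi_{\theta_k}}_s(a)-V^{\pi_{\theta_k}}(s)\big)-\ip{w_k}{\nabla\log\pi_{\theta_k}(a|s)}.
\]
Let $d^z_\rho$ be the normalized discounted state-action distribution of $z$ started from $\rho$. The next result is a last-iterate, two-player form of the NPG regret lemma of \cite{agarwal}.

\begin{theorem}[Smooth Policy Classes]\label{thm:class}
Let $\beta=\sqrt{2L/(\Lambda R^2T)}$, $\pi_{\theta_T}=(x,y)$ and $\overline{\mathrm{err}}=\frac1T\sum_{k<T}\mathrm{err}_k$. For every initial distribution $\rho$ and all $x',y'$,
\[
V^{(x,y')}(\rho)-V^{(x',y)}(\rho)\le2HR\sqrt{\frac{2\Lambda L}T}+H\,\E_{d_\rho^{(x,y')}}|\overline{\mathrm{err}}|+H\,\E_{d_\rho^{(x',y)}}|\overline{\mathrm{err}}| .
\]
\end{theorem}

\section{Global Convergence in Simultaneous-Move Games}\label{sec:sim}

When both players run the entropy-regularized NPG update of \cite{cen22,yuying}, the iteration is
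\begin{equation}\label{eq:npg}
z^{(t+1)}\propto(z^{(t)})^{1-\beta_t\tau_t}\exp\big(-\beta_t\,g_{\tau_t}(z^{(t)})\big).
\end{equation}
Its extragradient version first applies \eqref{eq:npg} to obtain a look-ahead point, and then repeats the step from $z^{(t)}$ with $g$ evaluated at that point. The optimistic version computes the look-ahead point from the previous gradient. Proofs not given here are in Appendix~\ref{app:sim}.

\subsection{NPG with Fixed and Decreasing Regularization}

In matrix games, both look-ahead versions converge linearly for each fixed $\tau>0$ and small enough $\beta$ \cite{cenweichi}. This does not extend to stochastic games with on-policy evaluation.

\begin{theorem}[Failure with Fixed Regularization]\label{thm:counter}
There are a game with three states and constants $c,\bar\tau>0$ with the following property. For all constant $\beta>0$ and $\tau\ge0$ with $(1+\beta)\tau\le\bar\tau$, there is a nonempty open set of initial policies from which \eqref{eq:npg} satisfies $\Gap(z^{(t)})\ge c$ for all $t$. The same holds for its extragradient and optimistic versions.
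\end{theorem}

The regularized equilibrium itself has gap $O(\tau)$ by Lemma~\ref{lem:softcert}, so the failure is not regularization bias. The iterates are caught in a cycle far from the equilibrium. We avoid such cycles by starting with a large weight, for which uniform policies are near equilibrium, and lowering it gradually. Following regularized equilibria in this way goes back to McKelvey and Palfrey \cite{mckelvey}, and decreasing weights are also used in \cite{zeng,sokota}.

\begin{theorem}[Convergence with Decreasing Regularization]\label{thm:anneal}
Run \eqref{eq:npg} from uniform policies with
\[
\tau_0=200H^2L,\qquad\beta_t=\frac{\tau_t}{4M_{\tau_t}^2},\qquad\tau_{t+1}=\tau_t-\frac{\tau_t^4}{20000\,HL\,M_{\tau_t}^3}.
\]
In every zero-sum stochastic game, $\Gap(z^{(t)})\le4HL\tau_t$ for all $t$. For $\epsilon\in(0,1]$, all iterates have gap at most $\epsilon$ after $O(H^7L^4\epsilon^{-3}+H^4L^4\log(2HL))$ iterations.
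\end{theorem}

\subsection{An Extragradient Method with Exact or Inexact Policy Evaluation}

Update \eqref{eq:npg} is a geometric average of $z$ and the soft greedy policy $S_\tau(g_\tau(z))$. We obtain a faster method by taking the arithmetic average, as in conservative policy iteration \cite{kl}, and adding a look-ahead step:
\begin{equation}\label{eq:fast}
\begin{aligned}
\bar z^{(t)}&=(1-h_t)z^{(t)}+h_tS_{\tau_t}\big(\widetilde g_{\tau_t}(z^{(t)})\big),\\
z^{(t+1)}&=(1-h_t)z^{(t)}+h_tS_{\tau_t}\big(\widetilde g_{\tau_t}(\bar z^{(t)})\big).
\end{aligned}
\end{equation}
Here $\widetilde g$ is an estimate of $g$ with entrywise error at most $\delta_t$.

\begin{theorem}[Single-Timescale Convergence at Rate $\widetilde O(1/t)$]\label{thm:fast}
Let $\epsilon\in(0,1]$, $\iota=\log(20H^2L/\epsilon)$ and $\kappa=1/(800H\iota)$. Run \eqref{eq:fast} from uniform policies with
\[
\tau_0=\frac H\kappa,\qquad h_t=\frac{\tau_t}{4M_{\tau_t}},\qquad\tau_{t+1}=\Big(1-\frac{h_t\kappa^2}{8L}\Big)\tau_t,\qquad\delta_t\le\frac{\kappa\tau_t\sqrt{h_t}}{10}.
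\]
Let $T$ be the first index with $\tau_T\le\epsilon/(4HL)$. In every zero-sum stochastic game,
\[
\Gap(z^{(T)})\le\epsilon\qquad\text{and}\qquad T=O\Big(\frac{L^2\iota^3}{(1-\gamma)^4\epsilon}\Big).
\]
\end{theorem}

Up to logarithms, this improves the single-loop bound of \cite{cen23} by a factor $|\mathcal S|/(1-\gamma)$, and it uses no slow critic. The reason is the following lemma. Near a regularized equilibrium, the on-policy value changes only to second order in the distance $\kappa$ to the soft greedy policy, so it already moves slowly.

\begin{lemma}[Second-Order Change of the Value]\label{lem:second}
Let $\widehat z=S_\tau(g_\tau(z))$ and $0<h\le\tau/(4M_\tau)$. Suppose that $\KL(z\|\widehat z)\le\kappa^2$ and $\KL(w\|\widehat z)\le\kappa^2$ at every state. Then $z'=(1-h)z+hw$ satisfies
\[
\|V_\tau^{z'}-V_\tau^z\|_\infty\le39\,Hh\tau\kappa^2\log(1/h).
\]
\end{lemma}

We use $G$ as a Lyapunov function, as is classical for smooth fictitious play \cite{hofbauer}. Step~2 below adapts the usual calculation for a fixed matrix \cite{nemirovski,nesterov}, and Lemma~\ref{lem:second} allows the matrix to move.

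\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We prove by induction on $t\le T$ that
\begin{equation}\label{eq:inv}
G\big(z^{(t)};Q[V_{\tau_t}^{z^{(t)}}],\tau_t\big)\le\kappa^2\tau_t\qquad\text{at every state.}
\end{equation}
Lemma~\ref{lem:softcert} then gives $\Gap(z^{(T)})\le\epsilon$. Uniform policies have $\psi=0$, so $\|g_{\tau_0}(z^{(0)})\|_*^2\le2H^2$. Since $z^{(0)}=S_{\tau_0}(0)$, the case $t=0$ follows from \eqref{eq:facts} and \eqref{eq:G}.

Assume \eqref{eq:inv} for some $t<T$. Drop the index $t$, mark the next iterate by $+$, and write $Q=Q[V^z_\tau]$, $F=F_Q$, $g=F(z)$ and $\widehat z=S_\tau(g)$. Let $u$ and $v$ be the first and second softmax outputs in \eqref{eq:fast}. We have $h\le1/4$ and $1/h=4H/\tau+4HL\le20H^2L/\epsilon$. The bound in Lemma~\ref{lem:second} is therefore at most
\[
\omega:=h\tau\kappa/20 .
\]

\emph{Step 1: both moves change the value by at most $\omega$.} By \eqref{eq:facts}, $\KL(u\|\widehat z)\le\delta^2/\tau^2\le\kappa^2$ and $\|u-\widehat z\|\le\sqrt2\,\delta/\tau$. Lemma~\ref{lem:second} gives $\|V_\tau^{\bar z}-V_\tau^z\|_\infty\le\omega$. Hence
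\begin{equation}\label{eq:look}
\widetilde g_\tau(\bar z)=(1-h)g+hF(\widehat z)+e,\qquad\|e\|_*\le\sqrt2\,(\delta+\omega+\delta/4)\le\tfrac14\tau\kappa\sqrt h .
\end{equation}
The three errors come from evaluation, from the change of value and from $hF(u-\widehat z)$. Since $\|\widehat z-z\|\le\sqrt2\kappa$, we get $\|\widetilde g_\tau(\bar z)-g\|_*\le\sqrt2\tau\kappa/4+\tau\kappa/8$. So $\KL(v\|\widehat z)\le\kappa^2$, and Lemma~\ref{lem:second} gives $\|V_\tau^{z^+}-V_\tau^z\|_\infty\le\omega$.

\emph{Step 2: the gap contracts for the frozen matrix.} Put $r=\widetilde g_\tau(\bar z)-F(z^+)=hF(\widehat z-v)+e$. The point $v$ minimizes $\ip{F(z^+)+r}{\cdot}+\tau\psi$, and $\ip{F(z^+)}{v}=(1-h)\ip gv$. For every $w$, therefore,
\[
-\ip{F(z^+)}{w}-\tau\psi(w)=-(1-h)\ip gv-\tau\psi(v)+\ip r{w-v}-\tau\KL(w\|v).
\]
Add $\tau\psi(z^+)\le(1-h)\tau\psi(z)+h\tau\psi(v)$ and maximize over $w$. Using the identity $\tau\psi(z)-\ip gv-\tau\psi(v)=G(z;Q,\tau)-\tau\KL(v\|\widehat z)$, we obtain
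\[
G':=G(z^+;Q,\tau)\le(1-h)\big[G(z;Q,\tau)-\tau\KL(v\|\widehat z)\big]+\frac{\|r\|_*^2}{2\tau}.
\]
Since $hM_\tau=\tau/4$, the last term is at most $\frac\tau8\KL(v\|\widehat z)+\|e\|_*^2/\tau$. With \eqref{eq:look}, this gives $G'\le(1-15h/16)\kappa^2\tau$.

\emph{Step 3: updating the matrix and the weight.} Let $Q^+=Q[V^{z^+}_{\tau^+}]$. By Step~1 and \eqref{eq:M},
\[
\|Q^+-Q\|_\infty\le\omega+HL(\tau-\tau^+)\le2\omega .
\]
So $E:=F_{Q^+}(z^+)-F(z^+)$ has $\|E\|_*\le2\sqrt2\,\omega$. With $w_0=S_\tau(F(z^+))$ we have $\|z^+-w_0\|\le\sqrt{2G'/\tau}$, and
\[
G(z^+;Q^+,\tau)=\max_w\{G'-\tau\KL(w\|w_0)+\ip E{z^+-w}\}\le\Big(\sqrt{G'}+\frac{\|E\|_*}{\sqrt{2\tau}}\Big)^2 .
\]
Replacing $\tau$ by $\tau^+$ in \eqref{eq:G} adds at most $L(\tau-\tau^+)=h\kappa^2\tau/8$. Consequently
\[
G(z^+;Q^+,\tau^+)\le\kappa^2\tau\Big(1-\frac{15h}{16}+\frac h5+\frac{h^2}{100}+\frac h8\Big)\le\kappa^2\tau\Big(1-\frac h2\Big)\le\kappa^2\tau^+ .
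\]
This proves \eqref{eq:inv}.

\emph{Step 4: counting iterations.} Each iteration increases $1/\tau-L\log\tau$ by at least $\frac{h\kappa^2}{8L}\cdot\frac{1+\tau L}\tau=\frac{\kappa^2}{32HL}$. Hence
\[
T-1\le\frac{32HL}{\kappa^2}\Big(\frac{4HL}\epsilon+L\log\frac{4HL\tau_0}\epsilon\Big)=O\Big(\frac{H^4L^2\iota^3}\epsilon\Big).\qedhere
\]
\end{proof}

\section{Conclusions}

Dimension-free global convergence of policy gradient methods does not require a reduction to one risk-neutral agent. For nested coherent risk measures and turn-based games, both players can run ordinary NPG. For simultaneous moves, a fixed small entropy weight can fail, while a decreasing one gives convergence without separating the players' timescales.

Two questions remain. The soft $Q$-functions in Section~\ref{sec:sim} contain both players' entropy terms. These are available in risk-averse training and in self-play, but not to fully independent learners, and only Section~\ref{sec:turn} avoids them. Also, the specific problem stated in \cite{dfg} concerns Euclidean extragradient in one-state ratio games. Theorem~\ref{thm:counter} refutes its natural gradient analogue for general stochastic games, but does not settle that special case.

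\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{alacaoglu} A. Alacaoglu, L. Viano, N. He, V. Cevher. A natural actor-critic framework for zero-sum Markov games. \emph{ICML}, 2022.
\bibitem{cen22} S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 2022.
\bibitem{cen23} S. Cen, Y. Chi, S. Du, L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. \emph{ICLR}, 2023.
\bibitem{cenweichi} S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. \emph{NeurIPS}, 2021.
\bibitem{condon} A. Condon. On algorithms for simple stochastic games. \emph{Advances in Computational Complexity Theory}, 1993.
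\bibitem{dfg} C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{hofbauer} J. Hofbauer, W. Sandholm. On the global convergence of stochastic fictitious play. \emph{Econometrica}, 2002.
\bibitem{huang} A. Huang, L. Leqi, Z. Lipton, K. Azizzadenesheli. On the convergence and optimality of policy gradient for Markov coherent risk. arXiv:2103.02827, 2021.
\bibitem{kakade} S. Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem{kl} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{lilanzhao} Y. Li, G. Lan, T. Zhao. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.
\bibitem{lin} Z. Lin, C. Xue, Q. Deng, Y. Ye. A single-loop robust policy gradient method for robust Markov decision processes. \emph{ICML}, 2024.
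\bibitem{mckelvey} R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. \emph{Games and Economic Behavior}, 1995.
\bibitem{nanda} P. Nanda, Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.
\bibitem{nemirovski} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 2004.
\bibitem{nesterov} Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. \emph{SIAM J. Optim.}, 2005.
\bibitem{osogami} T. Osogami. Robustness and risk-sensitivity in Markov decision processes. \emph{NeurIPS}, 2012.
\bibitem{pai} M. Pollatschek, B. Avi-Itzhak. Algorithms for stochastic games with geometrical interpretation. \emph{Management Science}, 1969.
\bibitem{rus} A. Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Mathematical Programming}, 2010.
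\bibitem{shapley} L. Shapley. Some topics in two-person games. \emph{Advances in Game Theory}, 1964.
\bibitem{sokota} S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
\bibitem{tamar} A. Tamar, Y. Chow, M. Ghavamzadeh, S. Mannor. Policy gradient for coherent risk measures. \emph{NeurIPS}, 2015.
\bibitem{tsitsiklis} J. Tsitsiklis. On the convergence of optimistic policy iteration. \emph{JMLR}, 2002.
\bibitem{vdw} J. van der Wal. Discounted Markov games: Generalized policy iteration method. \emph{J. Optim. Theory Appl.}, 1978.
\bibitem{vieillard} N. Vieillard et al. Leverage the average: An analysis of KL regularization in reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem{wanghopetrik} Q. Wang, C. P. Ho, M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. \emph{ICML}, 2023.
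\bibitem{wei} C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. \emph{COLT}, 2021.
\bibitem{wkr} W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 2013.
\bibitem{yuying} X. Yu, L. Ying. On the global convergence of risk-averse natural policy gradient methods with expected conditional risk measures. arXiv:2301.10932.
\bibitem{zeng} S. Zeng, T. Doan, J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. \emph{NeurIPS}, 2022.
\bibitem{zhao} Y. Zhao, Y. Tian, J. Lee, S. Du. Provably efficient policy optimization for two-player zero-sum Markov games. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:turn}}\label{app:turn}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
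Write $\pi=\pi_s^{(t)}$ and $W=W^{(t)}$. The map $W\mapsto Q[W]$ is affine, so $\|\bar Q^{(t)}-Q[W]\|_\infty\le\delta$. Since $0\le K\le L$ on $\mathcal X_s$, every $p\in\mathcal X_s$ satisfies
\[
\sigma_s\big(\ip{Q_s[W]}p-W(s)\big)\le\Psi_t+L\tau_t+\delta\le\varepsilon,\qquad\sigma_s\big(\ip{Q_s[W]}\pi-W(s)\big)\ge\Psi_t-\delta\ge-\varepsilon .
\]
For either sign $\sigma_s$, these are the hypotheses of Lemma~\ref{lem:cert}. So $\Gap(\pi^{(t)})\le2H\varepsilon$ and
\[
\|\widetilde Q^{(t)}-\bar Q^{(t)}\|_\infty\le\gamma H\varepsilon+2\delta\le H\varepsilon .
\]

The maximizer $\pi$ has full support, because otherwise $K$ would have slope $-\infty$ at $\pi$ in the direction of $\pi_s^{(0)}$. Put $Y=\log(\pi/\pi_s^{(0)})$. First-order optimality and a direct expansion give
\[
f_t(p)-f_t(\pi)\le-\tau_t\KL(p\|\pi),\qquad K(p)-K(\pi)=\ip{p-\pi}Y+\KL(p\|\pi).
\]
Now $f_{t+1}=f_t+\sigma_sh_t\ip{\widetilde Q_s^{(t)}-\bar Q_s^{(t)}}\cdot+(\tau_t-\tau_{t+1})K$. Therefore
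\[
\frac{f_{t+1}(p)-f_{t+1}(\pi)}{\tau_{t+1}}\le\ip{p-\pi}X-\KL(p\|\pi),\qquad X:=aY+\frac{\sigma_sh_t}{\tau_{t+1}}\big(\widetilde Q_s^{(t)}-\bar Q_s^{(t)}\big).
\]
The second term of $X$ is at most $b$ in absolute value. As $Y\le L$ and $\E_\pi Y\ge0$, we have $X-\E_\pi X\le aL+2b\le1$. By \eqref{eq:gibbs} and \eqref{eq:logsq}, $e_t\le\mathrm{Var}_\pi X\le2a^2(L^2+1)+2b^2\le4a^2L^2+2b^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $W=\frac1T\sum_{k<T}V^{\pi_{\theta_k}}$ and $A(s,a)=Q_s[W](a)-W(s)$, which is the average of the $T$ advantage functions. Summing the Taylor expansions of $\log\pi_{\theta_{k+1}}-\log\pi_{\theta_k}$ gives
\[
\Big|\sigma_sA(s,a)-\frac1{\beta T}\log\frac{\pi_{\theta_T}(a|s)}{\pi^{(0)}(a|s)}-\overline{\mathrm{err}}(s,a)\Big|\le\frac{\beta\Lambda R^2}2 .
\]
The logarithm is at most $L$, and its mean under $\pi_{\theta_T}(\cdot|s)$ is nonnegative. Under $(x,y')$, use the first fact at the adversary's states and the second at the agent's. By \eqref{eq:pdl},
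\[
V^{(x,y')}(\rho)-W(\rho)=H\,\E_{d_\rho^{(x,y')}}A\le H\Big(\frac L{\beta T}+\frac{\beta\Lambda R^2}2+\E_{d_\rho^{(x,y')}}|\overline{\mathrm{err}}|\Big).
\]
Exchanging the roles bounds $W(\rho)-V^{(x',y)}(\rho)$ in the same way. Add the two bounds and substitute $\beta$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:sim}}\label{app:sim}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We construct an expanding cycle of the kind Shapley \cite{shapley} found for fictitious play in general-sum games.

\emph{The game.} Let $\gamma^2=7/10$. State $0$ is absorbing, with no choices and zero cost. At state $1$, each player chooses $+$ or $-$:
\begin{itemize}
\item $(+,+)$ costs $0$ and leads to state $2$;
\item $(-,-)$ costs $4$ and leads to state $0$;
\item the other two pairs cost $0$ and lead to state $0$.
\end{itemize}
At state $2$ only the agent moves. Action $+$ costs $2/\gamma$ and leads to state $0$. Action $-$ costs $1/\gamma$ and leads to state $1$. Dividing all costs by $4$ puts them in $[0,1]$ and only rescales $\beta$ and $\tau$.

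At equilibrium, the matrix at state $1$ is diagonal with positive diagonal entries, so both players strictly mix there. By compactness and continuity, there is $c>0$ such that $\Gap\ge c$ whenever one player is sufficiently close to a pure action at state $1$.

Let $m_1,m_2$ be the log-odds of $+$ at state $1$ for the agent and the adversary. Let $m_3$ be $\gamma$ times the log-odds of $+$ at state $2$. With $h=\beta\tau$, all three algorithms have the form
\[
m^{(k+1)}=(1-h)m^{(k)}+\beta\,d(\widetilde m^{(k)}),\qquad\|\widetilde m^{(k)}-m^{(k)}\|_\infty\le h\|m^{(k)}\|_\infty+D\beta ,
\]
where $D$ bounds $\|d\|_\infty$ for all $\tau\le1$. Up to a uniform error $O(\tau)$, the drift is
\[
d=\big(4y_--qy_+,\ \ qx_+-4x_-,\ \ 0.7V(1)-1\big),\qquad q:=\gamma V(2),
\]
with $x,y$ the policies at state $1$ and $V$ the unregularized value.

\emph{The limiting cycle.} Suppose each decision is the sign of its coordinate, and move with velocity $d$ from $(0,4,n)$, where $n\in[1/10,1/3]$. The path has six segments.
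\begin{center}
\begin{tabular}{cccc}
\toprule
signs & $V(1)$ & velocity & end point\\
\midrule
$(-,+,+)$ & $0$ & $(-2,-4,-1)$ & $(-2n,\ 4-4n,\ 0)$\\
$(-,+,-)$ & $0$ & $(-1,-4,-1)$ & $(-1-n,\ 0,\ n-1)$\\
$(-,-,-)$ & $4$ & $(4,-4,9/5)$ & $(0,\ -1-n,\ (29n-11)/20)$\\
$(+,-,-)$ & $0$ & $(4,1,-1)$ & $(4+4n,\ 0,\ (9n-31)/20)$\\
$(+,+,-)$ & $10/3$ & $(-10/3,10/3,4/3)$ & $((1+41n)/8,\ (31-9n)/8,\ 0)$\\
$(+,+,+)$ & $2$ & $(-2,2,2/5)$ & $(0,\ 4+4n,\ (1+41n)/40)$\\
\bottomrule
\end{tabular}
\end{center}
At each end point exactly one coordinate vanishes. However that decision is mixed, its own drift is respectively $-1$, $-4$, $4$, at least $1$, at least $2/5$, and $-2$. So every boundary is crossed without stopping. The cycle takes time $139(1+n)/40<5$ and ends at $(1+n)\cdot(0,4,n')$, where
\[
n'=\frac1{40}+\frac n{1+n}\in[0.115,\,0.275].
\]
Thus it expands by a factor of at least $1.1$, and $n'$ lies strictly inside $[1/10,1/3]$. The first two coordinates never vanish together.

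\emph{Transfer to the algorithms.} Call $m$ an \emph{$A$-start} if $|m_1|\le D\beta$, $m_2=4A$ and $m_3/A\in[1/10,1/3]$. We claim that there is $\varepsilon_0>0$ with the following property. If $(1+\beta)(1/A+\tau)\le\varepsilon_0$, then the iterates from an $A$-start keep $\Gap\ge c$ until they reach an $A'$-start with
\begin{equation}\label{eq:return}
1/A'\le(1/A+5\tau)/1.05 .
\end{equation}
To prove this, define the rescaled time and position
\[
r_k=\sum_{i<k}\frac\beta{A(1-h)^{i+1}},\qquad\mu_k=\frac{m^{(k)}}{A(1-h)^k}=\Big(\frac1A+\tau r_k\Big)m^{(k)} .
\]
Then $\mu_{k+1}=\mu_k+(r_{k+1}-r_k)\,d(\widetilde m^{(k)})$. While $r_k\le5$, the time steps, the factor $1/A+\tau r_k$ and the rescaled look-ahead displacement are all $O(\varepsilon_0)$.

Suppose the claim fails along a sequence with $\varepsilon_0\to0$. The linear interpolations of $(r_k,\mu_k)$ are uniformly Lipschitz on $[0,5]$. A subsequence therefore converges uniformly to a path $\mu$ starting at some $(0,4,n)$ with $n\in[1/10,1/3]$. Where a coordinate of $\mu$ is nonzero, the corresponding decisions at $m^{(k)}$ and $\widetilde m^{(k)}$ converge locally uniformly to its sign. Hence $\mu$ has the tabulated velocity inside each orthant. Near each tabulated boundary point, including the starting point, the vanishing coordinate has a velocity of fixed sign bounded away from zero. So $\mu$ follows the six segments.

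Far enough along the subsequence, one player is nearly pure at state $1$ throughout the cycle, so $\Gap\ge c$. The first iterate after the last sign change has $|m_1|\le D\beta$. By uniform convergence it is an $A'$-start satisfying \eqref{eq:return}. This contradiction proves the claim.

Finally, take $\bar\tau=\varepsilon_0/200$. If $(1+\beta)/A\le\varepsilon_0/2$, then \eqref{eq:return} gives $(1+\beta)/A'\le\varepsilon_0/2$, so the claim applies forever. The $A$-starts with $A>2(1+\beta)/\varepsilon_0$ form a set with nonempty interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Drop the index $t$ and mark the next iterate by $+$. Write $M=M_\tau$, $Q=Q[V_\tau^z]$ and $n=\tau^2/(100M)$. Since $\tau/M\le1/H$, we have
\[
\beta\tau\le\tfrac14,\qquad\beta M\le\tfrac14,\qquad n\le\frac\tau{100H},\qquad\Delta:=\tau-\tau^+=\frac{\beta\tau n}{50HL}.
\]
Let $p$ be $g_\tau(z)+\tau\log z$, centered under $z$ in each block, so that $z^+\propto ze^{-\beta p}$. Let $N^2=\E_xp_x^2+\E_yp_y^2$, and let $m$ be the larger oscillation of the two blocks of $p$. We prove by induction that
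\begin{equation}\label{eq:inv2}
m\le\tau/2\quad\text{and}\quad N\le n\qquad\text{at every state.}
\end{equation}
This gives $G=\max_w\{\ip p{z-w}-\tau\KL(w\|z)\}\le2m\le\tau$, so Lemma~\ref{lem:softcert} applies. Initially $m,N\le H$, while $\tau_0/2\ge H$ and $n\ge H$.

Assume \eqref{eq:inv2}, and put $N_x^2=\E_xp_x^2$. We have $\beta|p|\le1/8$, and the normalizer $Z=\E_xe^{-\beta p_x}$ lies in $[1,1+\beta^2N_x^2]$. With $\circ$ denoting the entrywise product, it follows that
\begin{equation}\label{eq:taylor}
\|x^+-x+\beta\,x\circ p_x\|_1\le2\beta^2N_x^2 .
\end{equation}
Hence $\|x^+-x\|_1\le\frac54\beta N_x$, $|\ip{p_x}{x^+-x}|\le\frac54\beta N_x^2$ and $\KL(x^+\|x)=-\beta\ip{p_x}{x^+}-\log Z\le\frac54\beta^2N_x^2$. The same bounds hold for $y$. The Bellman residual of $V_\tau^z$ under $z^+$ is
\[
\big[\ip{p_x}{x^+-x}+\tau\KL(x^+\|x)\big]-\big[\ip{p_y}{y^+-y}+\tau\KL(y^+\|y)\big]+(x^+-x)^{\mathsf T}Q(y^+-y),
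\]
which is at most $2\beta N^2$ in absolute value. By \eqref{eq:pdl} and \eqref{eq:M}, $\|Q^+-Q\|_\infty\le2H\beta n^2+HL\Delta$. Using \eqref{eq:taylor} again, up to a constant in each block,
\begin{equation}\label{eq:pplus}
p^+=(1-\beta\tau)p-\beta F_Q(z\circ p)+e-\Delta\log z^+,
\end{equation}
where $\|e\|_\infty\le2M\beta^2n^2+2H\beta n^2+HL\Delta\le\beta\tau n/20$.

The first two terms of \eqref{eq:pplus} are orthogonal in $L^2(z)$, because $\ip{F_Q(u)}u=0$. Their sum has squared norm at most $((1-\beta\tau)^2+\beta^2M^2)N^2\le(1-\frac32\beta\tau)n^2$. Passing from $z$ to $z^+\le e^{\beta\tau/2}z$ multiplies the norm by at most $e^{\beta\tau/4}$. By \eqref{eq:logsq}, the centered $L^2(z^+)$ norm of $\log z^+$ is at most $2L$. Thus
\[
N^+\le e^{-\beta\tau/2}n+\sqrt2\|e\|_\infty+2L\Delta\le(1-\beta\tau/4)n\le n^+ ,
\]
where the last step uses $n^+/n\ge1-2\Delta/\tau$.

In each block, $\osc\log z^+\le(m+2M)/\tau+\beta m\le3M/\tau$. So \eqref{eq:pplus} also gives
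\[
m^+\le(1-\beta\tau)\frac\tau2+2\beta Mn+2\|e\|_\infty+\frac{3M\Delta}\tau\le\frac\tau2-0.4\beta\tau^2\le\frac{\tau^+}2 .
\]
This proves \eqref{eq:inv2}.

While $\tau\ge1/L$, we have $M\le2HL\tau$, so $\log\tau$ decreases by at least $1/(160000H^4L^4)$ per iteration. Afterwards $M\le2H$, so $\tau^{-3}$ increases by at least $3/(160000H^4L)$ per iteration. Reaching $\tau\le\epsilon/(4HL)$ therefore takes the stated number of iterations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $Q=Q[V_\tau^z]$ and $\widehat z=(\widehat x,\widehat y)$. The function $\ip{Qy}\cdot+\tau\psi$ equals $\tau\KL(\cdot\|\widehat x)$ plus a constant, and likewise in the second block. So the Bellman residual of $V_\tau^z$ under $z'$ is
\begin{equation}\label{eq:bres}
\tau\big[\KL(x'\|\widehat x)-\KL(x\|\widehat x)\big]-\tau\big[\KL(y'\|\widehat y)-\KL(y\|\widehat y)\big]+(x'-x)^{\mathsf T}Q(y'-y).
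\end{equation}
Since $\|w-z\|\le2\sqrt2\kappa$, the last term is at most $4h^2M_\tau\kappa^2\le h\tau\kappa^2$ in absolute value. For the first term,
\[
\KL(x'\|\widehat x)=(1-h)\KL(x\|\widehat x)+h\KL(w_x\|\widehat x)-\sum_ij(x_i,w_{x,i}),
\]
where $j(a,b)=(1-h)a\log(a/c)+hb\log(b/c)\ge0$ and $c=(1-h)a+hb$. We claim that
\[
j(a,b)\le9h\log(1/h)\,(\sqrt a-\sqrt b)^2 .
\]
Note that $\log(1/h)>1$ because $h\le1/4$. Let $k(u,v)=u\log(u/v)-u+v$, which lies in $[0,(u-v)^2/v]$. If $b\le4a$, then
\[
j(a,b)=hk(b,a)-k(c,a)\le h(b-a)^2/a\le9h(\sqrt a-\sqrt b)^2 .
\]
If $b>4a$, then $c\ge a$ and $c\ge hb$, so $j(a,b)\le hb\log(1/h)\le4h\log(1/h)(\sqrt a-\sqrt b)^2$. This proves the claim.

The squared Hellinger distance is bounded by the KL divergence. Summing over both blocks,
\[
\sum_i(\sqrt{z_i}-\sqrt{w_i})^2\le2\KL(z\|\widehat z)+2\KL(w\|\widehat z)\le4\kappa^2 .
\]
Hence \eqref{eq:bres} is at most $h\tau\kappa^2(2+36\log(1/h)+1)\le39h\tau\kappa^2\log(1/h)$ in absolute value. The lemma follows from \eqref{eq:pdl}.
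\end{proof}

\end{document}
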